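\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\title{Finding the Structure in Some-Pairs Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\begin{document}
\maketitle

\begin{abstract}
A some-pairs problem asks for one output for each edge of a bipartite graph of inputs. On the worst such problems, no MapReduce algorithm does much better than two obvious ones. We show that when a problem does have a very good solution, one general-purpose procedure finds a good solution, in polynomial time, from the graph alone. Suppose the problem can be solved with reducers of size $q$, sending no input to more than $r$ reducers. For each fixed rational $c>1$, we construct a solution with reducers of size $q^c$ and replication rate $O(r^{c/(c-1)}\log q)$. Without enlarging the reducers, we obtain replication rate $q^{o(1)}$ whenever $r=q^{o(1)}$. The bounds do not depend on the number of inputs. They follow from a guarantee against every partial solution, in terms of a moment of its replication and the number of outputs it misses. Assuming the planted dense subgraph conjecture, the exponent $c/(c-1)$ in that guarantee is optimal for every $c\ge2$. We also extend the algorithm to outputs that depend on more than two inputs.
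\end{abstract}

\section{Introduction}
\label{intro-sect}

In \cite{UU}, Ullman and Ullman asked what a general-purpose MapReduce algorithm can achieve when every output depends on two inputs. They used the model of \cite{ADSU}, where a solution is a {\em mapping schema}: a list of reducers, each holding a limited number of inputs, such that the inputs of every output meet at some reducer. The {\em replication rate} is the number of reducers that hold an input, averaged over the inputs.

\subsection{Some-Pairs Problems with Hidden Structure}

A {\em some-pairs problem} is given by its {\em connection graph}, a bipartite graph with sides $X$ and $Y$ of $n$ inputs each, whose $m$ edges are the outputs. A reducer of {\em size} $q$ holds at most $q$ inputs from each side and {\em covers} the edges between them.

Two methods always apply. Algorithm~A cuts each side into groups of $q$ and pairs the groups in all ways, for a replication rate of about $n/q$. Algorithm~B gives every edge a reducer of its own, for a rate of $m/n$. It is shown in \cite{UU} that the better of the two is optimal in the worst case, up to a logarithmic factor. A recursive Algorithm~C is proposed there for problems with structure, but its successes rest on partitions chosen by hand. The method of \cite{BR} likewise needs to be told the structure: it uses the symmetries of the graph and a set that covers many edges.

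There remains the question of whether one efficient algorithm can exploit structure about which it has been told nothing.

\begin{example}
\label{hidden-ex}
Let $n=q^3$. Suppose each input has three attributes that we cannot see, and each value of an attribute is shared by $q$ inputs on each side. The outputs are an arbitrary set of $nq$ pairs, each of which agrees in some attribute. One reducer per attribute value would give replication rate 3. Algorithms A and B have rate at least $q$, even with reducers of size $q^2$. The algorithm of this paper sees only the graph. It achieves rate $O(\log q)$ with reducers of size $q^{1.1}$, and rate $2^{O(\sqrt{\log q})}$ with reducers of size $q$.
\end{example}

\subsection{Measuring the Structure}

A {\em partial schema} $M$ is any list of reducers. Let $r_M(v)$ be the number of them that hold input $v$, and let $u_M$ be the number of edges that none of them covers. The {\em cost} of $M$ is $\sum_v r_M(v)$. The cost of a mapping schema is thus $2n$ times its replication rate.

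\begin{definition}
For $s\ge1$, let
$$\Phi_s(q)=\min_M\Bigl(u_M+\sum_{v\in X\cup Y}r_M(v)^s\Bigr),$$
where $M$ ranges over the partial schemas with reducers of size $q$.
\end{definition}

The term $u_M$ lets us set aside edges that do not fit the structure; Algorithm~B covers them at a cost of 2 each. Hence $\Phi_1(q)$ is the optimal cost, to within a factor of 2. Larger values of $s$ penalize inputs that are replicated heavily. If some mapping schema sends every input to at most $r$ reducers, then $\Phi_s(q)\le 2nr^s$.

Throughout, logarithms are to base 2, and $c$ and $c'$ are numbers greater than 1 with
$$\frac1c+\frac1{c'}=1 .$$
Our main result, Theorem~\ref{upper-th}, is that for each fixed rational $c$ we can construct, in polynomial time, a mapping schema with
$$\text{reducer size } q^{c}\qquad\text{and}\qquad\text{cost } O\bigl(\Phi_{c'}(q)\log q\bigr).$$
For instance, if we square the reducer size, then we compete with the mean square of the replication of every schema. We can also keep the reducer size at $q$. If some schema sends each input to at most $r=q^{o(1)}$ reducers, then we still find one with replication rate $q^{o(1)}$ (Corollary~\ref{upper-corr}).

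Section~\ref{lower-sect} shows, under the planted dense subgraph conjecture, that for $c\ge2$ one cannot replace $\Phi_{c'}$ by $\Phi_s$ for any $s<c'$. Section~\ref{general-sect} treats outputs with more than two inputs. In all of these results the problem is given explicitly, and running time means the time to construct the schema.

\subsection{Some-Pairs Problems and Dense Subgraphs}

A good reducer is a small dense subgraph. Covering edges by sets of $q$ nodes was studied in \cite{GHHY}, with an approximation ratio linear in $q$. Greedy covering with the densest-subgraph algorithm of \cite{BCCFV} gives the ratio $O(n^{1/4+\epsilon})$. These ratios hold on all problems, and are preferable to our bounds when the optimal replication is large. But they are polynomial even when the optimum is 3. The exponent $c'$ is the one that the ``log-density'' principle of \cite{BCCFV} predicts for random graphs.

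Our algorithm searches near a node by following walks, an idea with a long history. In \cite{KL,OGT}, walks find a set of volume $O(k^{1+\epsilon})$ and conductance $O(\sqrt{\phi/\epsilon})$ when there is one of volume $k$ and conductance $\phi$. Those bounds concern sets that keep most of their edges, whereas our reducers keep about one edge in $r$. Walks are applied to sets that keep few of their edges in \cite{Steurer}, following \cite{ABS}, to obtain subexponential algorithms.

The closest work is the local algorithm of Andersen \cite{Andersen} and its recent improvement by Kapralov, {\L}\c{a}cki, Lattanzi, and Weissenberg \cite{KLLW}. They measure the density of sets $S$ and $T$ by $e(S,T)/\sqrt{|S||T|}$, where $e(S,T)$ counts the edges between them. If sets of $q$ nodes have density $\theta$, then \cite{KLLW} finds density $\Omega_\epsilon(\theta)$ on $O_\epsilon(q^{2+\epsilon})$ nodes. (That paper also describes a variant by Liu with $O(q^{1+\epsilon})$ nodes and a ratio depending on $n$.) The answer may be a star, which is useless as a reducer, but at maximum degree $\Delta$ it has $\Omega_\epsilon(\theta^2/\Delta)$ edges per node. That is essentially one step of our algorithm, for $c=2$ and a regular graph. Our use of peeling to limit the number of walks that reach a node also has a counterpart in \cite{KLLW}.

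What is new here is a weighting of walks that works for every $c>1$ and charges each node according to its own degree. It is this local charging that lets us cover an arbitrary graph at a cost governed by $\Phi_{c'}$.

\section{An Upper Bound for Every Some-Pairs Problem}
\label{upper-sect}

We shall often {\em peel} a graph. Each node $v$ has a threshold, and we repeatedly delete a node whose number of remaining edges is at most its threshold. What survives is the {\em core}. It is the largest subgraph in which every degree exceeds the threshold. If the core is empty, then the number of edges is at most the sum of the thresholds. When all thresholds equal $K$, we call it the $K$-core.

\subsection{The Neighborhood of an Input}

Fix $c>1$ and positive integers $q$ and $K$. Let $H$ be the graph of edges not yet covered, and let $d(v)$ be the degree of $v$ in $H$. Our aim is a reducer that covers about $K$ edges per input.

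Let $g(v)$ be the least of the numbers $2,4,8,\ldots$ for which $Kg(v)^c\ge d(v)$. Then
\begin{equation}
\label{g-eq}
\frac{d(v)}{Kg(v)}\le g(v)^{c-1}
\qquad\text{and}\qquad
g(v)\le 2+2\bigl(d(v)/K\bigr)^{1/c}.
\end{equation}
For a walk $\pi=(v_0,\ldots,v_j)$ in $H$, define its {\em growth} and its {\em weight} by
$$\lambda(\pi)=\prod_{i<j}g(v_i),\qquad w(\pi)=\prod_{i<j}\frac1{Kg(v_i)}=\frac{K^{-j}}{\lambda(\pi)} .$$
Call the walk {\em short} if $\lambda(\pi)\le4q$. The walk with no steps is short and has weight 1.

\begin{definition}
Let $W_z(v)$ be the total weight of the short walks from $z$ to $v$. The {\em neighborhood} of $z$ is
$$B_z=\{v \mid W_z(v)\ge 1/(4q)\}.$$
The graph $H_z$ consists of the edges of $H$ with at least one end in $B_z$.
\end{definition}

Note that $z\in B_z$. We first show that neighborhoods are small.

\begin{lemma}
\label{size-lemma}
$|B_z|\le 2c'(4q)^c$.
\end{lemma}

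\begin{proof}
We may assume $z$ is not isolated. Run the simple random walk in $H$ from $z$ forever. It begins with $\pi$ with probability $\prod_{i<j}1/d(v_i)$. By (\ref{g-eq}), $w(\pi)$ is at most $\lambda(\pi)^{c-1}$ times this probability. So $\sum_vW_z(v)$ is at most the expected sum of $\lambda^{c-1}$ over the short prefixes of the random walk.

Growth at least doubles with each step. The sum over short prefixes is therefore always at most
$$\frac{(4q)^{c-1}}{1-2^{-(c-1)}}\le\Bigl(1+\frac1{(c-1)\ln2}\Bigr)(4q)^{c-1}\le2c'(4q)^{c-1}.$$
Each member of $B_z$ contributes at least $1/(4q)$ to $\sum_vW_z(v)$, and the lemma follows.
\end{proof}

The next lemma is the center of the argument. If $z$ lies in a good reducer, then we can find something dense near $z$, although it need not be that reducer.

\begin{lemma}
\label{core-lemma}
Let $C$ be a subgraph of $H$ with at most $2q$ nodes, in which every node $v$ has degree greater than $K(g(v)+1)$. Then for each node $z$ of $C$, the $K$-core of $H_z$ is nonempty.
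\end{lemma}

\begin{proof}
Suppose that peeling deletes all of $H_z$. Direct each edge of $H_z$ away from the end that was deleted first. There are no directed cycles, and at most $K$ edges leave any node. If a node $v$ of $C$ is in $B_z$, then all of its edges are in $H_z$, so more than $Kg(v)$ edges of $C$ are directed into $v$.

Generate a walk in $C$ from $z$ as follows. As long as the walk is short and its last node $v$ is in $B_z$, pick uniformly at random an edge of $C$ directed into $v$, and move to its other end. The process stops, since growth at least doubles at each step. Any particular walk $\pi$ is the outcome with probability at most $w(\pi)$. There are two kinds of outcome.

\smallskip\noindent
{\em Case 1: The walk is short.} Then it ends at a node $v$ of $C$ outside $B_z$. For each such $v$ the probability is at most $W_z(v)<1/(4q)$. So this case has probability less than $1/2$.

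\smallskip\noindent
{\em Case 2: The walk is not short.} If it has $j$ steps, its weight is less than $K^{-j}/(4q)$. Read backward, it is a directed path from its last node $v$ to $z$.

We claim that the sum of $K^{-j}$ over all directed paths from $v$ to $z$, with $j$ the length of the path, is at most 1. Start a token at $v$. At each node let it follow each outgoing edge with probability $1/K$, and vanish with the remaining probability. The sum is the expected number of visits by the token to $z$. There is at most one visit, because there are no directed cycles.

Thus each $v$ accounts for probability at most $1/(4q)$, and this case has probability at most $1/2$.

\smallskip
The two probabilities add to less than 1, a contradiction.
\end{proof}

\subsection{Algorithm D}

The algorithm is given the connection graph, the parameters $q$ and $c$, and the size $Q\le q^c$ of the reducers it may use. Initially $H$ is the whole graph. Let $K_0$ be the largest power of 2 that is at most $q$. There is one {\em phase} for each of $K=K_0,K_0/2,\ldots,1$, and it repeats these steps.

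\begin{enumerate}
\item
Compute $g$ and all the neighborhoods for the current graph $H$. If every $H_z$ has an empty $K$-core, end the phase.
\item
Otherwise, choose $z$ such that $H_z$ has a nonempty $K$-core $F$. Let $U$ be the set of nodes of $F$.
\item
Apply Algorithm~A, with reducers of size $Q$, to the pair of sets $(U\cap B_z\cap X,\ U\cap Y)$ and to the pair $(U\cap X,\ U\cap B_z\cap Y)$. Delete the edges of $F$ from $H$.
\end{enumerate}
After the last phase, apply Algorithm~B to the edges that remain.

Every edge of $F$ has an end in $B_z$, so Step~3 covers it, and the result is a mapping schema. To compute $W_z$, tabulate for each node $v$ and each $i\le\log4q$ the total weight of the walks from $z$ to $v$ with growth $2^i$. Each step of a walk increases $i$, so the table can be filled in order of $i$. Step~3 is executed at most $m$ times. For rational $c$, the running time is therefore polynomial in $n$, $\log q$, and the numerator of $c$.

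\subsection{Analysis of Algorithm D}

Let $b=3c'(4q)^c/Q$ and $\Psi=3\cdot8^{c'}\Phi_{c'}(q)$.

\begin{lemma}
\label{price-lemma}
In phase $K$, the cost incurred is at most $4b/K$ per edge deleted.
\end{lemma}

\begin{proof}
On sets $S$ and $T$, Algorithm~A costs
$$|S|\lceil|T|/Q\rceil+|T|\lceil|S|/Q\rceil\le|S|+|T|+2|S||T|/Q .$$
So Step~3 costs at most $2|U|(1+|B_z|/Q)$. By Lemma~\ref{size-lemma} and $Q\le q^c$, that is at most $2b|U|$. The core $F$ has more than $K|U|/2$ edges.
\end{proof}

\begin{lemma}
\label{progress-lemma}
When phase $K$ ends, at most $K\Psi$ edges remain.
\end{lemma}

\begin{proof}
Let $H$ have $m'$ edges at that time. Take a partial schema $M$ that attains $\Phi_{c'}(q)$, and write $r(v)$ for $r_M(v)$. For each reducer of $M$ separately, peel the subgraph of $H$ that it covers, with thresholds $K(g(v)+1)$. The core is empty, or else by Lemma~\ref{core-lemma} the phase would not have ended. Summing the thresholds and using (\ref{g-eq}),
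$$m'\le u_M+K\sum_v r(v)\Bigl(3+2\bigl(d(v)/K\bigr)^{1/c}\Bigr).$$
Young's inequality gives $xy\le x^{c'}+y^c$ for $x,y\ge0$. Hence
$$2r(v)\Bigl(\frac{d(v)}K\Bigr)^{1/c}\le 8r(v)\Bigl(\frac{d(v)}{4K}\Bigr)^{1/c}\le\bigl(8r(v)\bigr)^{c'}+\frac{d(v)}{4K}.$$
The degrees sum to $2m'$, and $r(v)\le r(v)^{c'}$ because $r(v)$ is an integer. So
$$m'\le u_M+K(3+8^{c'})\sum_vr(v)^{c'}+\frac{m'}2 .$$
Since $2(3+8^{c'})\le3\cdot8^{c'}$, we get $m'\le K\Psi$.
\end{proof}

Together, the two lemmas give our main result.

\begin{theorem}
\label{upper-th}
For every some-pairs problem, every $c>1$, and all positive integers $q$ and $Q\le q^c$, Algorithm~D constructs a mapping schema with reducers of size $Q$ and cost at most
$$90\,c'\,4^{c}\,8^{c'}\cdot\frac{q^c}{Q}\cdot\Phi_{c'}(q)\,\log 2q .$$
\end{theorem}

\begin{proof}
Phase $K$ starts with at most $2K\Psi$ edges. For phases after the first, this is Lemma~\ref{progress-lemma}. For the first, a reducer of size $q$ covers at most $q$ edges at each of its inputs, so $m\le q\Phi_{c'}(q)\le2K_0\Psi$.

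By Lemma~\ref{price-lemma}, each phase costs at most $8b\Psi$, and there are at most $\log2q$ phases. At most $\Psi$ edges are left for Algorithm~B, which costs at most $2\Psi$. The total is at most $10b\Psi\log2q$.
\end{proof}

\begin{corollary}
\label{upper-corr}
Suppose a some-pairs problem has a mapping schema with reducers of size $q\ge2$ that sends each input to at most $r$ reducers. In polynomial time we can construct:
\begin{enumerate}
\item
for any fixed rational $c>1$, a schema with reducers of size $q^c$ and replication rate $O(r^{c/(c-1)}\log q)$;
\item
a schema with reducers of size $q$ and replication rate
$$O\Bigl(r^2\,4^{\sqrt{\log q\,\log16r}}\,\log q\Bigr).$$
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\Phi_{c'}(q)\le2nr^{c'}$. For (1), take $Q=\lfloor q^c\rfloor$. For (2), take $Q=q$ and $c=1+1/t$ for a positive integer $t$, so that $c'=t+1$. The replication rate is then at most
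$$1440\,(16r)^{t+1}q^{1/t}\log2q .$$
The choice $t=\bigl\lceil\sqrt{\log q/\log16r}\,\bigr\rceil$ gives the stated bound. We need not know $r$, since we can try every $t\le\lceil\log q\rceil$ and keep the cheapest schema.
\end{proof}

\section{A Lower Bound on Efficient Algorithms}
\label{lower-sect}

The lower bound of \cite{UU} exhibits problems that have no good schema. We need problems that have a good schema which is hard to find, and for that we must make a complexity assumption. We use a standard one, originating in \cite{BCCFV}.

\begin{conjecture}[Planted dense subgraph]
\label{pds-conj}
Fix $0<\gamma<1/2$ and $0<\beta<\alpha<1/2$, and let $k=n^\gamma$. No randomized polynomial-time algorithm identifies, with probability $1-o(1)$ in each case, which of the following produced a graph on $n$ nodes.
\begin{enumerate}
\item
{\em Null:} Each pair is an edge, independently, with probability $n^{\alpha-1}$.
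\item
{\em Planted:} Each node is marked independently with probability $k/n$. Pairs of marked nodes are edges with probability $k^{\beta-1}$, and other pairs with probability $n^{\alpha-1}$, all independently.
\end{enumerate}
\end{conjecture}

The analogous statement for low-degree polynomial tests is proved in \cite{DMW}, and related sum-of-squares lower bounds are proved in \cite{JPRX}.

One planted subgraph has almost no effect on the cost of a schema. We therefore add many more of our own, until they account for nearly all the edges. A cheap schema has to reveal almost every one of them, and the algorithm cannot tell which one was not ours.

\subsection{Problems with Many Planted Subgraphs}

Fix $c\ge2$ and constants $\alpha,\beta,\gamma$ as in the conjecture, with
\begin{equation}
\label{param-eq}
c\gamma+2\alpha<1\qquad\text{and}\qquad2\alpha<\gamma .
\end{equation}
Let $\rho=n^\sigma$ for a constant $0<\sigma\le\alpha$, and put
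$$q=\lceil2k\rceil,\qquad P=\lceil\rho n/k\rceil,\qquad D=\rho k^\beta\le n^{2\alpha},\qquad L=\lceil3\log n\rceil .$$

A {\em plant} is a random graph formed by marking each node with probability $k/n$ and joining each pair of marked nodes with probability $p$, independently. We define $p$ by $(1-p)(1-n^{\alpha-1})=1-k^{\beta-1}$. Then $(1-o(1))k^{\beta-1}\le p\le k^{\beta-1}$, and the union of a null graph with one plant has exactly the planted distribution.

Let $G_0$ be a null graph, let $G_1,\ldots,G_P$ be independent plants with node sets $V_1,\ldots,V_P$, and let $G$ be the union of all of these. We make $G$ into a some-pairs problem by taking $X$ and $Y$ to be copies of its node set, with an output $(x,y)$ whenever $\{x,y\}$ is an edge of $G$.

By the Chernoff bound, the following hold with probability $1-o(1)$. Every plant has between $k/2$ and $2k$ nodes, and at least $k^{1+\beta}/10$ edges. Every node is in at most $2\rho$ plants and has degree at most $2n^\alpha$ in $G_0$.

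In that event, use one reducer of size $q$ for the two copies of each $V_i$. Only outputs that come from $G_0$ can be missed, so
\begin{equation}
\label{yes-eq}
\Phi_s(q)\le2n(2\rho)^s+2n^{1+\alpha}.
\end{equation}
If we cover the missed outputs by Algorithm~B, we get a mapping schema that sends each input to at most $4n^\alpha$ reducers.

We next limit the ways in which a set of nodes can contain many edges. Call plant $i$ {\em heavy} for a set $U$ if $|U\cap V_i|\ge k/D$, and {\em light} otherwise.

\begin{lemma}
\label{random-lemma}
With probability $1-o(1)$, every nonempty set $U$ of at most $2q^c$ nodes has these properties.
\begin{enumerate}
\item $G_0$ has at most $L|U|$ edges inside $U$.
\item The light plants have, in total, at most $L|U|$ edges inside $U$.
\item The sum of $|U\cap V_i|$ over the heavy plants is at most $L|U|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $U$, and let $n$ be large. We use the Chernoff bound in the following form: a sum of independent indicators with mean $\mu$ is at least $a$ with probability at most $2^{-a}$, provided $a\ge6\mu$.

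For (1), the mean is at most $|U|q^cn^{\alpha-1}\le|U|$, by (\ref{param-eq}). So (1) fails with probability at most $2^{-L|U|}$.

For (2), condition on sets $V_i$ such that every node is in at most $2\rho$ of them. The mean is at most
$$\frac p2\sum_{i\text{ light}}|U\cap V_i|^2\le\frac{k^{\beta-1}}2\cdot\frac kD\cdot2\rho|U|=|U| .$$
So again the probability of failure is at most $2^{-L|U|}$.

For (3), we do not condition. The numbers $|U\cap V_i|$ are independent binomials with mean $\mu\le2q^ck/n$, and $\mu=o(k/D)$ by (\ref{param-eq}). The probability that one of them equals $j\ge k/D$ is at most $(e\mu/j)^j\le4^{-j}$. Let $Z_i$ be $|U\cap V_i|$ if plant $i$ is heavy, and 0 otherwise. Then $\mathbb E[2^{Z_i}]\le1+2^{1-k/D}$. Since $k/D\ge n^{\gamma-2\alpha}$ and $P$ is polynomial in $n$, we have $\mathbb E[2^{\sum_iZ_i}]\le2$. By Markov's inequality, (3) fails with probability at most $2\cdot2^{-L|U|}$.

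There are at most $n^j$ sets of size $j$, and $2^{-Lj}\le n^{-3j}$. A union bound for each property completes the proof, since the event on which we conditioned in (2) has probability $1-o(1)$.
\end{proof}

Consider a mapping schema for $G$ with reducers of size $q^c$. The {\em node set} of a reducer is the set $U$ of nodes of which it holds at least one copy, so $|U|\le2q^c$. Say the schema {\em exposes} a subgraph of $G$ if the part of that subgraph inside the node set of some reducer has a nonempty $2L$-core.

\begin{lemma}
\label{expose-lemma}
With probability $1-o(1)$, no mapping schema with reducers of size $q^c$ exposes $G_0$, and every such schema of cost $T$ exposes all but an $O(L^2T/(nD))$ fraction of the plants.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemma~\ref{random-lemma}. A nonempty $2L$-core has more than $L$ edges per node, so property (1) gives the first statement.

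Let $U$ be the node set of a reducer. A plant that is not exposed has at most $2L|U\cap V_i|$ edges inside $U$. Use this bound and (3) for the heavy plants, and (2) for the light ones. The unexposed plants then have at most $3L^2|U|$ edges inside $U$ in total.

Every edge of every plant is inside some such $U$, and the sizes of these sets sum to at most $T$. Each plant has at least $k^{1+\beta}/10$ edges, so at most $30L^2T/k^{1+\beta}$ plants are unexposed. Finally, $Pk^{1+\beta}\ge nD$.
\end{proof}

\subsection{The Lower Bound on the Exponent}

In the next theorem, an algorithm runs in randomized polynomial time and receives a some-pairs problem and $q$. It must return a mapping schema with reducers of size $q^c$ that meets the stated bound, with probability at least $2/3$.

\begin{theorem}
\label{lower-th}
Assume Conjecture~\ref{pds-conj}, and fix $c\ge2$.
\begin{enumerate}
\item
If $1\le s<c/(c-1)$, there is an $\eta>0$ such that no algorithm achieves cost $O(q^\eta\,\Phi_s(q))$ on all problems.
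\item
If $1\le s<1+1/c$, there is an $\eta>0$ such that no algorithm, even if it is given $r$, achieves replication rate $O(q^\eta r^s)$ on all problems having a mapping schema of reducer size $q$ that sends each input to at most $r$ reducers.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $0<\gamma<1/c$ and $0<\theta<1$ so that $1/s+\gamma\theta>1$ in part (1), and so that $1+\gamma\theta>s$ in part (2). The hypotheses on $s$ allow this. Choose $\alpha>0$ small enough for (\ref{param-eq}), and let $\beta=\theta\alpha$.

In part (1), take $\rho=n^{\alpha/s}$. Then $D=n^{\alpha+2\eta}$ for some $\eta>0$, and (\ref{yes-eq}) gives $\Phi_s(q)=O(n^{1+\alpha})$. In part (2), take $\rho=n^\alpha$ and $r=\lceil4n^\alpha\rceil$. Then $D=n^{s\alpha+2\eta}$ for some $\eta>0$.

Suppose there is an algorithm for this $\eta$. Run it $n$ times and keep the cheapest valid schema, using Algorithm~B if there is none. Since $q\le n$, in both parts the resulting schema for $G$ has cost $O(n^{1-\eta}D)$ with probability $1-o(1)$.

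Here is a test for a graph $\Gamma$ drawn from one of the two distributions of the conjecture. Generate plants $G_2,\ldots,G_P$, add them to $\Gamma$, and compute a schema for the union. Answer ``planted'' if and only if the schema exposes $\Gamma$. We can check this by peeling.

If $\Gamma$ is null, then by property (1) of Lemma~\ref{random-lemma} the answer is right with probability $1-o(1)$.

If $\Gamma$ is planted, write it as $G_0\cup G_1$. The union is then $G$. By Lemma~\ref{expose-lemma}, the expected fraction of unexposed plants is $O(L^2n^{-\eta})+o(1)=o(1)$. The plants are independent and identically distributed, and the algorithm sees only the union, so all plants have the same probability of being exposed. Thus $G_1$, and with it $\Gamma$, is exposed with probability $1-o(1)$. The test contradicts the conjecture.
\end{proof}

Part (1) matches the exponent of Theorem~\ref{upper-th} exactly. Part (2) concerns the weaker guarantee of Corollary~\ref{upper-corr}, and there a gap of one factor of $q$ in the reducer size remains. For rational $0<\delta<1/2$, replication rate $O(r^{1+\delta}\log q)$ is achievable with reducers of size $q^{1+1/\delta}$. Under the conjecture, it is not achievable with size $q^c$ for any $c<1/\delta$.

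\section{An Algorithm for General Problems}
\label{general-sect}

The model of \cite{ADSU} allows an output to depend on any number of inputs. Suppose each of the $m$ outputs depends on between 1 and $h$ inputs. In this section the size of a reducer is its total number of inputs. We assume that some schema with reducers of size $q\ge2$ sends each input to at most $r$ reducers, and we bound the replication of every input, rather than the average. Peeling works as before, where deleting an input deletes all outputs that depend on it.

\subsection{Algorithm E}

The algorithm is given $q$, $r$, and an integer $t\ge1$. Let
$$R=4h^2r,\qquad g=h\bigl\lceil(2q)^{1/t}\bigr\rceil .$$
It runs the following phase repeatedly until all outputs are covered.

\begin{enumerate}
\item
Let $H$ be the set of outputs uncovered at the start of the phase, and let $d(v)$ be the number of them that depend on $v$. Ignore inputs with $d(v)=0$. Set $K(v)=d(v)/\bigl(2hr(g+1)\bigr)$.
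\item
A walk is a sequence $v_0,e_1,v_1,\ldots,e_j,v_j$, where $e_i\in H$ depends on both $v_{i-1}$ and $v_i$. Its weight is $\prod_{i<j}1/(gK(v_i))$. For each $z$, let $B_z$ be the set of $v$ such that the walks of at most $t$ steps from $z$ to $v$ have total weight at least $1/(2q)$.
\item
For each $z$ in turn, take the outputs that are still uncovered and have all their inputs in $B_z$. Peel with thresholds $K(v)$. If the core is nonempty, make its inputs a reducer.
\end{enumerate}
The weights can be tabulated by number of steps, so a phase takes time polynomial in $t$ and the size of the problem.

\subsection{Analysis of Algorithm E}

\begin{theorem}
\label{general-th}
Under the assumptions of this section, Algorithm~E constructs a mapping schema with reducers of size $4qR^t$ that sends each input to at most $R\lceil(2q)^{1/t}\rceil\log2m$ reducers.
\end{theorem}

\begin{proof}
A walk ending at $v$ has at most $hd(v)$ extensions, and $hd(v)/(gK(v))\le R$. So the walks of at most $t$ steps from $z$ have total weight at most $2R^t$, and $|B_z|\le4qR^t$.

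Each reducer holding $v$ covers more than $K(v)$ new outputs that depend on $v$. So a phase sends $v$ to at most $2hr(g+1)\le R\lceil(2q)^{1/t}\rceil$ reducers. It remains to show that each phase covers at least half of $H$, since then there are at most $\log 2m$ phases.

From here on, consider only the outputs uncovered at the end of the phase. Peel those inside each reducer of the assumed schema, with thresholds $(g+1)K(v)=d(v)/(2hr)$. If all the cores are empty, the number of uncovered outputs is at most $\sum_vd(v)/(2h)\le|H|/2$, as required. Suppose instead that some core $C$ is nonempty. It has at most $q$ inputs. Let $z$ be one of them with the largest value of $K$.

The core inside $B_z$, for the thresholds $K(v)$, is now empty. Indeed, it would be part of the core found in Step~3, all of whose outputs were covered. Peel $B_z$, and say that each output inside $B_z$ is {\em owned} by the first of its inputs to be deleted. Then $v$ owns at most $K(v)$ outputs.

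Generate a walk of at most $t$ steps from $z$. At $v$, pick uniformly an output of $C$ that depends on $v$ and is not owned by $v$; there are more than $gK(v)$ of these. If it has an input outside $B_z$, move to the first such input in some fixed order, and stop. Otherwise, move to its owner. Each walk is the outcome with probability at most its weight. By the definition of $B_z$, the probability of ending outside $B_z$ is less than $q/(2q)=1/2$.

In every other outcome there are $t$ steps, and $v_i$ owns $e_i$ for each $i$. Since $K(v_t)\le K(z)$, the weight of such a walk is at most
$$g^{-t}\prod_{i=1}^t\frac1{K(v_i)} .$$
Fix $v_t$ and sum backward. Given $v_i$, there are at most $hK(v_i)$ choices of $e_i$ and $v_{i-1}$. So the sum is at most $(h/g)^t\le1/(2q)$. Over all $v_t$ in $C$, these outcomes have probability at most $1/2$. The total is less than 1, a contradiction.
\end{proof}

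\begin{corollary}
Under the same assumptions, we can construct in polynomial time:
\begin{enumerate}
\item
for any fixed $c>1$, a schema with reducers of size $4Rq^c$ that sends each input to at most $3R^{c/(c-1)}\log2m$ reducers;
\item
if $h$ is fixed and $r=q^{o(1)}$, a schema with reducers of size $q$ that sends each input to at most $q^{o(1)}\log2m$ reducers.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), take $t=\lceil(c-1)\log q/\log R\rceil$. Then $R^t\le Rq^{c-1}$ and $(2q)^{1/t}\le2R^{1/(c-1)}$.

For (2), take $t=\lceil\sqrt{\log q/\log R}\,\rceil$, so that $R^t$ and $q^{1/t}$ are both $q^{o(1)}$. Cut each reducer that is too large into at most $8hR^t$ groups of at most $\lfloor q/h\rfloor$ inputs, and use one reducer for each choice of $h$ groups. The replication of each input grows by a factor of at most $(8hR^t)^{h-1}=q^{o(1)}$.
\end{proof}

\section{Conclusions}

A general-purpose algorithm cannot improve much on Algorithms A and B in the worst case, but it can do far better on problems whose inputs need little replication. We gave one that competes with the moment of order $c/(c-1)$ of every schema, using reducers whose size is the $c$th power of that schema's. For $c\ge2$, under the planted dense subgraph conjecture, no lower moment is possible when partial schemas are allowed as competitors.

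Two gaps remain. When only full schemas with bounded replication may compete and $c\ge2$, we have placed the best exponent between $1+1/c$ and $1+1/(c-1)$. For $c<2$, and in particular when the reducers are not enlarged at all, we do not claim that our bounds are optimal.

\begin{thebibliography}{99}

\bibitem{ADSU}
F.~N. Afrati, A.~Das Sarma, S.~Salihoglu, and J.~D. Ullman.
Upper and lower bounds on the cost of a map-reduce computation.
{\em PVLDB}, 6(4), 2013. arXiv:1206.4377.

\bibitem{Andersen}
R.~Andersen.
A local algorithm for finding dense subgraphs.
{\em ACM Transactions on Algorithms}, 6(4), 2010.

\bibitem{ABS}
S.~Arora, B.~Barak, and D.~Steurer.
Subexponential algorithms for unique games and related problems.
In {\em FOCS}, 2010.

\bibitem{BR}
P.~Beame and C.~Rashtchian.
Massively-parallel similarity join, edge-isoperimetry, and distance correlations on the hypercube.
In {\em SODA}, 2017. arXiv:1611.04999.

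\bibitem{BCCFV}
A.~Bhaskara, M.~Charikar, E.~Chlamtac, U.~Feige, and A.~Vijayaraghavan.
Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph.
In {\em STOC}, 2010. arXiv:1001.2891.

\bibitem{DMW}
A.~Dhawan, C.~Mao, and A.~S. Wein.
Detection of dense subhypergraphs by low-degree polynomials.
arXiv:2304.08135, 2023.

\bibitem{GHHY}
O.~Goldschmidt, D.~S. Hochbaum, C.~Hurkens, and G.~Yu.
Approximation algorithms for the $k$-clique covering problem.
{\em SIAM Journal on Discrete Mathematics}, 9(3), 1996.

\bibitem{JPRX}
C.~Jones, A.~Potechin, G.~Rajendran, and J.~Xu.
Sum-of-squares lower bounds for densest $k$-subgraph.
In {\em STOC}, 2023.

\bibitem{KLLW}
M.~Kapralov, J.~{\L}\c{a}cki, S.~Lattanzi, and G.~Weissenberg.
Constant-factor local approximation for bipartite densest subgraph.
arXiv:2610.24114, 2026.

\bibitem{KL}
T.~C. Kwok and L.~C. Lau.
Finding small sparse cuts locally by random walk.
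arXiv:1204.4666, 2012.

\bibitem{OGT}
S.~Oveis Gharan and L.~Trevisan.
Approximating the expansion profile and almost optimal local graph clustering.
In {\em FOCS}, 2012. arXiv:1204.2021.

\bibitem{Steurer}
D.~Steurer.
Subexponential algorithms for $d$-to-1 two-prover games and for certifying almost perfect expansion.
Manuscript, 2010.

\bibitem{UU}
J.~D. Ullman and J.~R. Ullman.
Some pairs problems.
arXiv:1602.01443, 2016.

\end{thebibliography}
\end{document}
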